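# Payoff smoothness and truncation error for randomized unbiased estimation: the single term estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal distribution of the single term estimator depends on the second moments $\beta_n$ of infinitely many level increments. He and Zheng showed that the efficiency lost by truncating this sequence is controlled by the exponent $\rho$ in an assumed expansion $\beta_n=C_\beta 2^{-2pn}(1+O(2^{-\rho n}))$. We determine what this exponent measures. For the Milstein scheme with smooth, commutative and non-degenerate coefficients, the expansion holds with $p=1$ and $\rho\in(0,1]$ if and only if the irregular part of the payoff lies in the Besov space $B^{1+\rho/2}_{2,\infty}$. The same condition is necessary and sufficient for a truncation error of order $2^{-m(1/2+2\rho)}$ at level $m$. Convex payoffs have $\rho=1$, whereas some continuously differentiable payoffs admit no $\rho>0$. Finite variance and finite cost are compatible exactly for the class $B^{1/2}_{2,1}$. For call options we expand $\beta_n$ to all orders, which yields tail approximations with arbitrarily high convergence rates. The main tool is an all-order expansion of the joint density of one level and its rescaled difference from the next.

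**Keywords:** single term estimator, Milstein scheme, truncation error, Besov spaces, inverse theorems

**AMS subject classifications:** 60H35, 65C30, 65C05, 60H07, 41A27

## 1 Introduction

Expectations of functionals of stochastic differential equations (SDEs) are usually computed from time-discrete approximations, which are biased. Multilevel Monte Carlo (Giles, 2008) writes the expectation as a telescoping sum over step sizes $2^{-n}$. McLeish (2011) and Rhee and Glynn (2015) removed the bias by choosing the level at random. In the single term estimator, one increment $\Delta_n$ is drawn and divided by the probability of its level. The best probabilities are explicit functions of the moments $\beta_n=E(\Delta_n^2)$. For related estimators and their optimal distributions, see Vihola (2018) and Zheng, Pan and Wang (2023).

Only finitely many moments $\beta_0,\dots,\beta_m$ can be computed, so the distribution is continued geometrically beyond level $m$. He and Zheng (2026) analysed the resulting efficiency loss under the hypothesis
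$$\beta_n=C_\beta 2^{-2pn}\bigl(1+O(2^{-\rho n})\bigr),\qquad p>1/2,\quad \rho>0. \tag{1.1}$$
They bounded the truncation error by $C2^{-m(p-1/2+2\min\{\rho,1\})}$. For $p=\rho=1$, four fifths of this exponent comes from $\rho$. They describe $\rho=1$ as typical and support this numerically for call options, but do not prove it.

Earlier results on $\beta_n$ mostly concern its leading order. Upper bounds for irregular payoffs were obtained by Avikainen (2009), Giles, Debrabant and Rößler (2019), and Taguchi, Tanaka and Yuasa (2020). Limit laws for rescaled errors were found by Yan (2005) for the Milstein scheme and by Ben Alaya and Kebaier (2015) for consecutive Euler levels. The closest higher-order result is due to Podolskij, Veliyev and Yoshida (2018), who derived the first Edgeworth correction for the error of the scalar Euler scheme. We know of no earlier result that identifies $\rho$, or that infers smoothness of the payoff from $(\beta_n)$.

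In this article we ask two questions. Which payoffs have a given exponent $\rho$? Is the truncation rate that it predicts the true one? For the Milstein scheme, under the assumptions of Section 2, we answer both by an equivalence (Theorems 5.1 and 6.1). If $f_1$ denotes the irregular part of the payoff and $0<\rho\le1$, then
$$f_1\in B^{1+\rho/2}_{2,\infty}\iff (1.1)\text{ holds with }p=1\iff\text{the truncation error is }O(2^{-m(1/2+2\rho)}).$$

The reason is that a squared increment equals the mean square of a directional derivative along a short segment, minus the variance of that derivative along the segment. The first term converges at first order for every $H^1$ payoff. The second has a fixed sign and measures the oscillation of the gradient, so roughness cannot cancel.

We obtain two further results. First, the single term estimator can have finite variance and finite cost exactly when $f_1\in B^{1/2}_{2,1}$ (Theorem 4.2). Second, for call options, extrapolating the last $k$ computed moments improves the truncation error from $O(2^{-5m/2})$ to $O(2^{-(2k+1/2)m})$ (Theorem 6.2).

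The proofs rest on a density expansion (Theorem 3.1). It combines the method of Talay and Tubaro (1990), localized integration by parts as in Bally and Talay (1996), and interpolation in the spirit of Bally and Caramellino (2017). Characterizing Besov smoothness by a stochastic approximation rate has a precedent in the work of Geiss and Hujo (2007) on discretized stochastic integrals.

Section 2 states the assumptions, and Section 3 proves the density expansion. Sections 4 and 5 treat the leading and non-leading orders of $\beta_n$. Section 6 treats the truncation error. Section 7 gives examples, and Section 8 discusses the scope of the results.

## 2 Problem Formulation

Let $X$ solve
$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dB(t),\qquad X(0)=x_0\in\mathbb R^d,$$
where $B$ is a $d'$-dimensional Brownian motion. The target is $\alpha=E f(X(1))$. For $w\in\mathbb R^{d'}$, put
$$\sigma_w(x)=\sigma(x)w,\qquad \gamma_w=\tfrac12(D\sigma_w)\sigma_w,\qquad b=\mu-\sum_{i=1}^{d'}\gamma_{\mathbf e_i},\qquad a_w=\gamma_w+b,$$
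where $(\mathbf e_i)$ is the standard basis. For commutative noise, a Milstein step of length $h$ with Brownian increment $w$ is
$$x\mapsto x+\sigma_w(x)+\gamma_w(x)+hb(x).$$
Let $X^{(n)}$ be the value at time 1 of the scheme with step $2^{-n}$, all levels being driven by $B$. Put $Y_n=f(X^{(n)})$, $Y_{-1}=0$, $\Delta_n=Y_n-Y_{n-1}$ and $\beta_n=E(\Delta_n^2)$.

The single term estimator is $\Delta_{\mathcal N}/p_{\mathcal N}$, where $\mathcal N$ is an independent level with positive distribution $\mathbf p=(p_n)$. With costs $t_n=2^n$, its work-variance product is
$$g(\mathbf p)=\Bigl(\sum_{n\ge0}\frac{\beta_n}{p_n}-\alpha^2\Bigr)\sum_{n\ge0}t_np_n .$$

The leading difference between two fine steps and one coarse step is the following odd polynomial in $\Xi=(\xi,\xi')\in\mathbb R^{2d'}$, of degree at most three:
$$e(x,\Xi)=(D\sigma_{\xi'})a_\xi+\tfrac12D^2\sigma_{\xi'}[\sigma_\xi,\sigma_\xi]+(Da_{\xi'})\sigma_\xi .$$

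**Assumption 2.1.**

1. The functions $\mu,\sigma_w,\gamma_w$ are smooth with bounded derivatives of every positive order, and $(D\sigma_w)\sigma_{w'}=(D\sigma_{w'})\sigma_w$ for all $w,w'$.
2. The matrix $\sigma(x_0)$ has rank $d$. There is no $\ell\in\mathbb R^d\setminus\{0\}$ for which $\ell\cdot e(x_0,\Xi)$ is a function of $\xi+\xi'$ alone.

**Remark 2.1.** Part 2 involves only the starting point. For $d=d'=1$, commutativity is automatic and
$$e=\tfrac14\sigma(\sigma^2)''\,\xi\xi'(\xi+\xi')+\sigma b'\xi+\sigma'b\,\xi' .$$
Part 2 then says that, at $x_0$, $\sigma\neq0$ and at least one of $(\sigma^2)''$ and $\sigma b'-\sigma'b$ is nonzero.

The assumption also holds for the Black–Scholes model $dX_i=r_iX_i\,dt+X_i\,v_i\cdot dB$ with positive initial values and linearly independent $v_i$. There the cubic part of the $i$th component of $e$ is $\frac12x_i(v_i\cdot\xi)(v_i\cdot\xi')(v_i\cdot(\xi+\xi'))$.

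Theorem 3.1 below shows that $X(1)$ has a continuous density. Let $\mathcal O$ be the open set where this density is positive.

**Assumption 2.2.** The payoff is $f=f_0+f_1$. Here $f_0$ is a difference of two convex functions of polynomial growth on $\mathbb R^d$, and $f_1$ is a bounded Borel function vanishing outside a compact subset of $\mathcal O$. The distributional gradient of $f$ does not vanish identically on $\mathcal O$.

The term $f_0$ covers calls, puts, baskets, spreads and maximum options, as well as all $C^2$ functions with polynomially bounded Hessian. No smoothness is assumed for $f_1$. Both assumptions are in force from now on.

Write $\delta_zF=F(\cdot+z)-F$ and $\omega_r(F,h)=\sup_{|z|\le h}\|\delta_zF\|_{L^r(\mathbb R^d)}$. Then $\omega_r(F,\lambda h)\le(1+\lambda)\omega_r(F,h)$. For $F\in L^2$ and $0<s<1$, we use the usual definitions:

- $F\in B^s_{2,\infty}$ if $\omega_2(F,h)=O(h^s)$;
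- $F\in B^{1+s}_{2,\infty}$ if $F\in H^1$ and $\omega_2(\nabla F,h)=O(h^s)$;
- $F\in B^{1/2}_{2,1}$ if $\sum_n2^{n/2}\omega_2(F,2^{-n})<\infty$.

For $1<r<\infty$, a function $F\in L^r$ belongs to $W^{1,r}$ if and only if $\omega_r(F,h)=O(h)$.

In what follows $h=\epsilon^2=2^{-n}$. The positive constants $C$ and $c_0$ do not depend on $n$ or $m$. We call a function *tame* if it is smooth and each of its derivatives has polynomial growth, uniformly in $|\epsilon|\le1$ or $t\in[0,1]$ when these variables occur.

## 3 Joint Density of Two Consecutive Levels

Fix $n\ge1$ and let $M=2^{n-1}$. Let $\Xi_k=(\xi_k,\xi_k')$, $0\le k<M$, be the two normalized Brownian increments in the $k$th coarse interval. With $s=\xi+\xi'$, one coarse step is
$$\Phi^{\rm c}_\epsilon(x,\Xi)=x+\epsilon\sigma_s(x)+\epsilon^2(\gamma_s+2b)(x).$$
The map $\Phi^{\rm f}_\epsilon(x,\Xi)$ for two fine steps is $x\mapsto x+\epsilon\sigma_\xi(x)+\epsilon^2a_\xi(x)$, followed by the same map with $\xi'$. Commutativity gives $\gamma_s=\gamma_\xi+\gamma_{\xi'}+(D\sigma_{\xi'})\sigma_\xi$. Hence Taylor's formula in $\epsilon$ yields
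$$\Phi^{\rm f}_\epsilon(x,\Xi)-\Phi^{\rm c}_\epsilon(x,\Xi)=\epsilon^3R(\epsilon,x,\Xi),\qquad R\text{ tame},\quad R(0,x,\Xi)=e(x,\Xi). \tag{3.1}$$

Let $X^{\rm c}_k$ and $X^{\rm f}_k$ be the two schemes at time $2kh$. Put $U_k=(X^{\rm f}_k-X^{\rm c}_k)/h$ and $Z_k=(X^{\rm c}_k,U_k)$. Then
$$Z_M=\bigl(X^{(n-1)},\,2^n(X^{(n)}-X^{(n-1)})\bigr),$$
and $Z_{k+1}=\Psi(\epsilon,Z_k,\Xi_k)$, where
$$\Psi(\epsilon,(x,u),\Xi)=\Bigl(\Phi^{\rm c}_\epsilon(x,\Xi),\ \int_0^1D\Phi^{\rm c}_\epsilon(x+\lambda\epsilon^2u,\Xi)u\,d\lambda+\epsilon R(\epsilon,x+\epsilon^2u,\Xi)\Bigr). \tag{3.2}$$
The map $\Psi$ is tame, $\Psi(0,z,\Xi)=z$, and $\Psi(-\epsilon,z,-\Xi)=\Psi(\epsilon,z,\Xi)$.

For a smooth function $H$ of the Gaussian vector $(\Xi_k)$, let $\|H\|_{j,r}=\sum_{i\le j}(E|\nabla^iH|^r)^{1/r}$, with Hilbert–Schmidt norms. Let $\Gamma=\nabla Z_M(\nabla Z_M)^\top$ be the $2d\times2d$ Malliavin matrix. The next two lemmas are proved in the appendices.

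**Lemma 3.1.** *For all $j\ge0$ and $r\ge2$, $\ \sup_n\max_{k\le M}\|Z_k\|_{j,r}<\infty$.*

**Lemma 3.2.** *For every $k$ there is $C_k$ such that $P(\det\Gamma\le y)\le C_ky^k$ for all $n\ge1$ and all $y\ge h/2$.*

**Lemma 3.3.** *There are tempered distributions $q_0,q_1,\dots$ on $\mathbb R^{2d}$ with the following property. For every $k$ there are $C$ and $J$ such that, for all Schwartz functions $\phi$,*
$$\Bigl|E\phi(Z_M)-\sum_{j\le k}h^j\langle q_j,\phi\rangle\Bigr|\le Ch^{k+1}\|\phi\|_{C_b^J}.$$
*Moreover, $q_0$ is a probability law whose first marginal is the law of $X(1)$.*

*Proof.* Let $\tau=2h$ and $Q\phi(z)=E\phi(\Psi(\epsilon,z,\Xi))$. By the symmetry of $\Psi$, this is an even function of $\epsilon$. For tame $\phi$, Taylor's formula therefore gives
$$Q\phi=\phi+\sum_{i=1}^{k+1}\tau^iL_i\phi+O(\tau^{k+2}), \tag{3.3}$$
where the $L_i$ are differential operators with tame coefficients. The constant in the remainder grows polynomially in $z$ and involves finitely many derivatives of $\phi$.

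To identify $L_1$, choose a Gaussian orthonormal basis $(H_j)_{j\geq1}$ of the odd polynomials in $\Xi$ of degree at most three, with $H_j=s_j/\sqrt2$ for $j\le d'$. Write $e=\sqrt2\sum_je_j(x)H_j$ and $e_0(x)=\frac12E\,\partial_\epsilon R(0,x,\Xi)$. Let $\sigma_j$ be the $j$th column of $\sigma$, with $\sigma_j=0$ for $j>d'$. From (3.2),
$$L_1=A_0\cdot\nabla+\tfrac12\sum_{j\ge1}D^2[A_j,A_j],\qquad A_0=(\mu,(D\mu)u+e_0),\quad A_j=(\sigma_j,(D\sigma_j)u+e_j).$$

This operator generates a diffusion $(X,U)$ whose first component solves the original SDE. The second component solves a linear equation with bounded coefficient matrices and with forcing terms that are tame functions of $X$. Derivatives with respect to the starting point successively solve linear equations with the same matrices. By Gronwall's lemma, all their moments grow polynomially in the starting point. Thus the semigroup $P_t$ maps tame functions to tame solutions of $\partial_tv=L_1v$, and each bound involves finitely many derivatives of the data.

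Put $v_0(t)=P_t\phi$. For $j\ge1$, define tame functions $v_j$ by Duhamel's formula from
$$(\partial_t-L_1)v_j=\sum_{i=2}^{j+1}\Bigl(L_i-\frac{\partial_t^i}{i!}\Bigr)v_{j+1-i},\qquad v_j(0)=0 .$$
Let $v=\sum_{j\le k}\tau^jv_j$. By (3.3) and Taylor's formula in $t$, the coefficients of $\tau,\dots,\tau^{k+1}$ in $v(t+\tau)-Qv(t)$ vanish. The moment bounds of Lemma 3.1 now give
$$v(1,Z_0)-E\phi(Z_M)=\sum_{i=0}^{M-1}Q^{M-1-i}\bigl[v((i+1)\tau)-Qv(i\tau)\bigr](Z_0)=O(\tau^{k+1})\|\phi\|_{C^J_b}.$$
Set $\langle q_j,\phi\rangle=2^jv_j(1,Z_0)$. In particular, $q_0$ is the law of $(X(1),U(1))$. ∎

**Theorem 3.1.** *The $q_j$ are Schwartz functions. The law of $Z_M$ is a sum $q^h(z)\,dz+\nu_h(dz)$ of two nonnegative measures such that, for every $k$,*
$$\int(1+|z|)^k\,\nu_h(dz)=O(h^k),\qquad q^h=\sum_{j<k}h^jq_j+O(h^k).$$
*The second estimate holds in every seminorm of the Schwartz space $\mathcal S(\mathbb R^{2d})$.*

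*Proof.* Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put
$$\Theta=\psi(\det\Gamma/h),\qquad \Lambda=\psi(2\det\Gamma/h)/\det\Gamma,\qquad \nu_h(dz)=E[1-\Theta;\,Z_M\in dz].$$
The bound on $\nu_h$ follows from Lemmas 3.1 and 3.2 and the Cauchy–Schwarz inequality.

The $i$th derivatives of $y\mapsto\psi(y/h)$ and $y\mapsto\psi(2y/h)$ are bounded by $C_iy^{-i}\mathbf 1\{y\ge h/2\}$. By the same lemmas, $\Theta$ and $\Lambda$ are therefore bounded in every norm $\|\cdot\|_{j,r}$, uniformly in $n$.

If $H$ vanishes on the open set $\{\det\Gamma<h\}$, Gaussian integration by parts gives
$$E[\partial_i\phi(Z_M)H]=E[\phi(Z_M)H'],\qquad H'=\sum_j\nabla^*\bigl(H\Lambda\,(\operatorname{adj}\Gamma)_{ij}\nabla Z_M^j\bigr).$$
The variable $H'$ vanishes on the same set. The divergence $\nabla^*$ is bounded from $\|\cdot\|_{j+1,r}$ to $\|\cdot\|_{j,r}$, with a constant independent of the dimension (Nualart, 2006, Section 1.5). Iterate this identity with $\phi(z)=e^{i\theta\cdot z}$, starting from $H$ equal to $\Theta$ times a monomial in $Z_M$. This shows that the Fourier transforms of the measures $E[\Theta;Z_M\in dz]$ are bounded in $\mathcal S$. Hence these measures have densities $q^h$ that are bounded in $\mathcal S$.

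It remains to upgrade the expansion. For real $s$, let $|\phi|_s=\|(|z|^2-\Delta_z)^s\phi\|_{L^2}$. These Hilbert norms are log-convex in $s$, and they generate the topology of $\mathcal S$. We use induction on $k\ge0$. Suppose that $q_j\in\mathcal S$ for $j<k$, and put
$$\varphi_h=h^{-k}\Bigl(q^h-\sum_{j<k}h^jq_j\Bigr).$$
Then $|\varphi_h|_S\le C_Sh^{-k}$ for every $S$. By Lemma 3.3 and the bound on $\nu_h$, we also have $|\varphi_h-q_k|_{-J}\le Ch$ for some $J$.

Given $s\geq0$, write $s=-(1-\vartheta)J+\vartheta S$, with $S$ so large that $(k+1)\vartheta\le1/2$. Then
$$|\varphi_h-\varphi_{h/2}|_s\le Ch^{1-\vartheta}h^{-k\vartheta}\le Ch^{1/2}.$$
Along $h=2^{-n}$, the sequence $\varphi_h$ is thus Cauchy in $\mathcal S$, and its limit must be $q_k$. So $q_k\in\mathcal S$ and $(\varphi_h)$ is bounded in $\mathcal S$, as required. ∎

We record two consequences. Since $f$ has polynomial growth, for all $r\ge1$ and all $k$,
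$$E|\Delta_n|^r=\iint q^h(x,u)\,|\delta_{hu}f(x)|^r\,dx\,du+O(h^k). \tag{3.4}$$

Next, call $\chi\in C_c^\infty(\mathbb R^d)$ a *local cutoff* if there is a ball $I\subset\mathbb R^d$ such that
$$q^h\ge c_0\quad\text{on }\operatorname{supp}\chi\times I\quad\text{for all small }h. \tag{3.5}$$
If $x\in\mathcal O$, then $q_0(x,u)>0$ for some $u$. Since $q^h\to q_0$ uniformly, every test function supported close enough to $x$ is a local cutoff. By a partition of unity, $f_1=\sum_i\chi_if_1$ for finitely many local cutoffs $\chi_i$.

## 4 Leading-Order Analysis

**Theorem 4.1.** *For every $r\in[1,\infty)$ and all large $n$,*
$$(E|\Delta_n|^r)^{1/r}\asymp h+\omega_r(f_1,h).$$

*Proof.* Convex functions of polynomial growth have polynomially growing local Lipschitz constants. Hence $|\delta_{hu}f_0(x)|\le Ch(1+|x|+|u|)^C$. Also $\|\delta_{hu}f_1\|_{L^r}\le(1+|u|)\omega_r(f_1,h)$. The upper bound follows from (3.4) and the uniform rapid decay of $q^h$.

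For the lower bound, let $\chi$ be a local cutoff with ball $I$ of radius $2\varrho$, and put $F=\chi f_1$. We have
$$\delta_zF=\chi\,\delta_zf-\chi\,\delta_zf_0+f_1(\cdot+z)\,\delta_z\chi .$$
By (3.4) and (3.5),
$$\int_I\|\delta_{hu}F\|_{L^r}^r\,du\le C\bigl(E|\Delta_n|^r+h^r\bigr).$$
For $|z|\le\varrho h$, use $\|\delta_zF\|_{L^r}\le\|\delta_{hu+z}F\|_{L^r}+\|\delta_{hu}F\|_{L^r}$ and integrate the $r$th power over the ball of radius $\varrho$ concentric with $I$. This bounds $\omega_r(F,\varrho h)^r$, and hence $\omega_r(F,h)^r$, by a constant times the last integral. Summing over the partition of unity gives
$$\omega_r(f_1,h)\le C\bigl((E|\Delta_n|^r)^{1/r}+h\bigr).$$

It remains to show that $E|\Delta_n|\ge c_0h$. By Assumption 2.2, some local cutoff $\chi$ satisfies $v:=\int f\nabla\chi\,dx\ne0$. Uniformly for $u$ in its ball $I$,
$$h^{-1}\int\chi\,\delta_{hu}f\,dx=h^{-1}\int f\,\delta_{-hu}\chi\,dx\longrightarrow-u\cdot v .$$
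Therefore $\liminf h^{-1}E|\Delta_n|\ge c_0\int_I|u\cdot v|\,du>0$. ∎

**Theorem 4.2.**

1. *Some distribution $\mathbf p$ gives the single term estimator finite variance and finite expected cost if and only if $f_1\in B^{1/2}_{2,1}$. The estimator is then unbiased for $\alpha$.*
2. *The bound $\beta_n=O(2^{-2pn})$ is equivalent to $f_1\in B^p_{2,\infty}$ when $0<p<1$, and to $f_1\in H^1$ when $p=1$. It never holds for $p>1$.*
3. *Let $f_1\in H^1$. Then $\operatorname{Var}(\Delta_n^2)^{1/2}=O(\beta_n)$ if and only if $f_1\in W^{1,4}$.*

*Proof.* If $\sum\beta_n/p_n$ and $\sum t_np_n$ are finite, then $\sum\sqrt{\beta_nt_n}<\infty$ by the Cauchy–Schwarz inequality. Conversely, if this series converges, take $p_n\propto\sqrt{(\beta_n+4^{-n})/t_n}$. By Theorem 4.1, the series converges exactly when $f_1\in B^{1/2}_{2,1}$. In that case $\sum E|\Delta_n|<\infty$, and $EY_n\to\alpha$ by Theorem 3.1, so the estimator is unbiased. Parts 2 and 3 follow from Theorem 4.1 with $r=2$ and $r=4$. ∎

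**Remark 4.1.** Part 3 characterizes the bounded-kurtosis hypothesis that He and Zheng (2026) use to control the parameter estimation error.

## 5 Non-Leading-Order Analysis

For $F\in H^1_{\rm loc}$, let $\mathcal V_hF(x,u)$ be the variance of $u\cdot\nabla F(x+\lambda hu)$ when $\lambda$ is uniform on $[0,1]$. The mean of this quantity is $h^{-1}\delta_{hu}F(x)$. Thus, for almost every $(x,u)$,
$$h^{-2}(\delta_{hu}F(x))^2=\int_0^1\bigl(u\cdot\nabla F(x+\lambda hu)\bigr)^2d\lambda-\mathcal V_hF(x,u). \tag{5.1}$$
Put $\mathcal W_h(F)=\iint q^h\,\mathcal V_hF\,dx\,du$. The square root of $\mathcal W_h$ is a seminorm.

**Lemma 5.1.** *We have $\mathcal W_h(f_0)\le Ch$.*

*Proof.* By the seminorm property, we may assume that $f_0$ is convex. Then $\lambda\mapsto u\cdot\nabla f_0(x+\lambda hu)$ is nondecreasing where it is defined, so its variance is at most its squared total increase. Almost everywhere,
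$$\mathcal V_hf_0(x,u)\le C(1+|x|+|u|)^C\;u\cdot\bigl(\nabla f_0(x+hu)-\nabla f_0(x)\bigr),$$
and the last factor is nonnegative. Let $w(x,u)=(1+|x|^2+|u|^2)^{-k}$ with $k$ large. We bound $q^h$ times the polynomial factor by $Cw$ and translate in $x$. This gives
$$\mathcal W_h(f_0)\le C\iint\bigl(w(x-hu,u)-w(x,u)\bigr)\,u\cdot\nabla f_0(x)\,dx\,du\le Ch .\qquad∎$$

**Lemma 5.2.** *If $f_1\in H^1$, then for small $h$,*
$$c_0\,\omega_2(\nabla f_1,h)^2-Ch^2\le\mathcal W_h(f_1)\le C\omega_2(\nabla f_1,h)^2 .$$

*Proof.* Let $F\in H^1$. Plancherel's theorem gives
$$\int\mathcal V_hF(x,u)\,dx=\int(u\cdot\theta)^2\kappa(hu\cdot\theta)\,|\hat F(\theta)|^2d\theta, \tag{5.2}$$
where $\kappa(y)=1-|\int_0^1e^{i\lambda y}d\lambda|^2\asymp\min\{1,y^2\}$. It also gives the standard equivalence
$$\omega_2(\nabla F,h)^2\asymp\int|\theta|^2\min\{1,h^2|\theta|^2\}\,|\hat F(\theta)|^2d\theta .$$
So (5.2) is at most $C(1+|u|)^4\omega_2(\nabla F,h)^2$, and the upper bound follows.

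Let $\chi$ be a local cutoff with ball $I$. There is $c_0>0$ such that, for every $\theta$, the inequality $|u\cdot\theta|\ge c_0|\theta|$ holds on at least half of $I$. Integrating (5.2) over $I$, we get
$$\omega_2(\nabla F,h)^2\le C\int_I\int\mathcal V_hF(x,u)\,dx\,du. \tag{5.3}$$

Take $F=\chi f_1$, $u\in I$ and $y=x+\lambda hu$. Then
$$\nabla F(y)=\chi(x)\nabla f_1(y)+(f_1\nabla\chi)(x)+\Bigl[(\chi(y)-\chi(x))\nabla f_1(y)+\delta_{\lambda hu}(f_1\nabla\chi)(x)\Bigr].$$
The second term does not depend on $\lambda$. The bracket has $L^2(dx)$ norm $O(h)$, because $f_1\nabla\chi\in H^1$. Hence
$$\int\mathcal V_hF\,dx\le2\int\chi^2\,\mathcal V_hf_1\,dx+Ch^2 .$$
By (5.3) and (3.5), $\omega_2(\nabla(\chi f_1),h)^2\le C\mathcal W_h(f_1)+Ch^2$. Summing over the partition of unity proves the lower bound. ∎

**Theorem 5.1.** *Let $f_1\in H^1$, and put $C_\beta=E[(U(1)\cdot\nabla f(X(1)))^2]$. Then $0<C_\beta<\infty$ and, for all large $n$,*
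$$c_0\,\omega_2(\nabla f_1,2^{-n})^2-C2^{-n}\ \le\ C_\beta-4^n\beta_n\ \le\ C\,\omega_2(\nabla f_1,2^{-n})^2+C2^{-n}. \tag{5.4}$$
*Consequently, for every payoff satisfying Assumption 2.2 and every $\rho\in(0,1]$, the expansion (1.1) holds with $p=1$ if and only if $f_1\in B^{1+\rho/2}_{2,\infty}$.*

*Proof.* Insert (5.1) into (3.4) and translate in $x$:
$$4^n\beta_n=\int_0^1\!\!\iint q^h(x-\lambda hu,u)\,(u\cdot\nabla f(x))^2\,dx\,du\,d\lambda-\mathcal W_h(f)+O(h).$$
By Theorem 3.1, for every $k$,
$$|q^h(x-\lambda hu,u)-q_0(x,u)|\le C_kh(1+|x|+|u|)^{-k}.$$
The gradient $\nabla f$ is the sum of a polynomially bounded function and an $L^2$ function. So $C_\beta$ is finite, and
$$C_\beta-4^n\beta_n=\mathcal W_h(f)+O(h).$$
The seminorm property gives
$$\tfrac12\mathcal W_h(f_1)-\mathcal W_h(f_0)\le\mathcal W_h(f)\le2\mathcal W_h(f_1)+2\mathcal W_h(f_0).$$
Now (5.4) follows from Lemmas 5.1 and 5.2. In particular $4^n\beta_n\to C_\beta$, and $C_\beta>0$ by Theorem 4.1.

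Each of the two conditions in the last assertion implies $f_1\in H^1$; for (1.1) this is Theorem 4.2(2). Since $\rho\le1$, (5.4) shows that $C_\beta-4^n\beta_n=O(h^\rho)$ is equivalent to $\omega_2(\nabla f_1,h)=O(h^{\rho/2})$. ∎

**Remark 5.1.** Taking $f_1=0$ proves (1.1) with $p=\rho=1$, and bounded kurtosis, for all payoffs of the form $f_0$. This includes the Black–Scholes call studied numerically by He and Zheng (2026).

For calls, the expansion continues to all orders despite the kink.

**Theorem 5.2.** *Let $f(x)=(\ell\cdot x-K)^+$. There are constants $b_0=C_\beta,b_1,b_2,\dots$ such that, for every $k$,*
$$4^n\beta_n=\sum_{j<k}b_j2^{-jn}+O(2^{-kn}).$$

*Proof.* We have
$$h^{-1}\delta_{hu}f(x)=(\ell\cdot u)\int_0^1\mathbf 1\{\ell\cdot(x+\lambda hu)>K\}\,d\lambda .$$
The product of the indicators at $\lambda$ and $\lambda'$ is the indicator at $\lambda_*$, where $\lambda_*=\min\{\lambda,\lambda'\}$ if $\ell\cdot u>0$ and $\lambda_*=\max\{\lambda,\lambda'\}$ otherwise. This value depends on neither $x$ nor $h$. Squaring and translating in $x$, we obtain from (3.4)
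$$4^n\beta_n=\int_0^1\!\!\int_0^1\!\!\iint_{\ell\cdot x>K}(\ell\cdot u)^2\,q^h(x-\lambda_*hu,u)\,dx\,du\,d\lambda\,d\lambda'+O(h^k).$$
Replace $q^h$ by its expansion, and apply Taylor's formula in $h$ to each $q_j(x-\lambda_*hu,u)$. The total remainder is bounded by $h^k$ times a fixed rapidly decreasing function of $(x,u)$. ∎

## 6 Truncation Error Analysis

In this section we assume that $f_1\in H^1$ and that every $\beta_n$ is positive. For $c>0$, let
$$\pi_n(c)=\sqrt{\beta_n/(\alpha^2+ct_n)},\qquad S(c)=\sum_{n\ge0}\pi_n(c).$$
The law of $Y_n$ converges to that of $f(X(1))$, which is not a point mass. So some $\Delta_n$ is nonconstant, and $\sum\sqrt{\beta_n}>|\alpha|$. Hence $S(c^*)=1$ for a unique $c^*>0$. The distribution $p_n^*=\pi_n(c^*)$ is the optimal distribution of Rhee and Glynn (2015).

**Lemma 6.1.** *Let $w_n=\alpha^2+c^*t_n$. If $g(\mathbf p)<\infty$, put $T=\sum t_np_n$ and $\mathcal D=\sum w_n(p_n-p_n^*)^2/p_n$. Then*
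$$\mathcal D\le g(\mathbf p)-g(\mathbf p^*)\le T\mathcal D .$$

*Proof.* Let $T^*=\sum t_np_n^*$. Expanding the square and using $\beta_n=w_np_n^{*2}$ gives $\sum\beta_n/p_n-\alpha^2=\mathcal D+2c^*T^*-c^*T$. Therefore
$$g(\mathbf p)-g(\mathbf p^*)=T\mathcal D-c^*(T-T^*)^2 .$$
Since $T-T^*=\sum(t_n-1)(p_n-p_n^*)$, the Cauchy–Schwarz inequality yields
$$c^*(T-T^*)^2\le\mathcal D\sum_n\frac{c^*(t_n-1)^2p_n}{w_n}\le\mathcal D\,(T-1).\qquad∎$$

**Lemma 6.2.** *Let $\pi_n^m(c)$ be positive, continuous and decreasing in $c$, with $\pi_n^m=\pi_n$ for $n\le m$. Suppose that $\varepsilon_m\to0$ and*
$$|\pi^m_n(c)/\pi_n(c)-1|\le\varepsilon_m\qquad\text{for }n>m,\ c\in[c^*/2,2c^*].$$
*For large $m$, a unique $c(m)>0$ makes $p_n=\pi_n^m(c(m))$ a probability distribution. It satisfies*
$$g(\mathbf p)-g(\mathbf p^*)\asymp\sum_n2^{-n/2}(p_n/p_n^*-1)^2\le C2^{-m/2}\varepsilon_m^2. \tag{6.1}$$

*Proof.* On $[c^*/2,2c^*]$ we have $\pi_n\asymp2^{-3n/2}$, so $|\sum_n\pi_n^m-S|\le C2^{-3m/2}\varepsilon_m$. Also $S'\le-c_0$ on this interval. Thus the root exists, and $|c(m)-c^*|\le C2^{-3m/2}\varepsilon_m$.

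Because $|\partial_c\log\pi_n|\le1/(2c)$, the quantity $p_n/p_n^*-1$ is $O(2^{-3m/2}\varepsilon_m)$ for $n\le m$ and $O(\varepsilon_m)$ for $n>m$. Hence $T$ is bounded and $w_np_n^{*2}/p_n\asymp2^{-n/2}$. Lemma 6.1 gives (6.1). ∎

The truncated distribution $\mathbf p(m)$ of He and Zheng (2026), for $p=1$, corresponds to $\pi_n^m=2^{-3(n-m)/2}\pi_m$ for $n>m$. In the next theorem, the implication (b)⇒(c) is their Lemma 4.1.

**Theorem 6.1.** *For $0<\rho\le1$, the following are equivalent:*

- *(a) $f_1\in B^{1+\rho/2}_{2,\infty}$;*
- *(b) $\beta_n=C_\beta4^{-n}(1+O(2^{-\rho n}))$;*
- *(c) $g(\mathbf p(m))-g(\mathbf p^*)=O(2^{-m(1/2+2\rho)})$.*

*Proof.* Theorem 5.1 gives (a)⇔(b). For $n>m$,
$$\frac{\pi_n^m(c)}{\pi_n(c)}=\Bigl(\frac{4^m\beta_m}{4^n\beta_n}\cdot\frac{c+\alpha^22^{-n}}{c+\alpha^22^{-m}}\Bigr)^{1/2}. \tag{6.2}$$
Since $4^n\beta_n\to C_\beta>0$, Lemma 6.2 always applies. Under (b) we can take $\varepsilon_m=C2^{-\rho m}$, which proves (c).

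Assume (c). Keeping only the terms $n=m$ and $n=m+1$ in (6.1), we find that $p_m(m)/p_m^*$ and $p_{m+1}(m)/p_{m+1}^*$ are both $1+O(2^{-\rho m})$. The quotient of the second by the first is $2^{-3/2}p_m^*/p_{m+1}^*$, which is (6.2) at $n=m+1$ and $c=c^*$. Hence
$$4^{m+1}\beta_{m+1}-4^m\beta_m=O(2^{-\rho m}).$$
Summing these differences proves (b). ∎

For calls, Theorem 5.2 leads to a better tail built from the same numbers $\beta_0,\dots,\beta_m$. Fix $k\ge1$, and let $\Pi_m$ be the polynomial of degree less than $k$ with
$$\Pi_m(2^{-n})=4^n\beta_n,\qquad m-k<n\le m .$$
Put $\tilde\beta_n=\beta_n$ for $n\le m$, and $\tilde\beta_n=4^{-n}\Pi_m(2^{-n})$ for $n>m$. Let $\tilde p_n(m)=\sqrt{\tilde\beta_n/(\alpha^2+ct_n)}$, with $c$ chosen so that the total mass is one.

**Theorem 6.2.** *Let $f(x)=(\ell\cdot x-K)^+$. For each fixed $k$, the distribution $\tilde{\mathbf p}(m)$ is well defined for large $m$, and*
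$$g(\tilde{\mathbf p}(m))-g(\mathbf p^*)\le C_k\,2^{-(2k+1/2)m}.$$

*Proof.* Let $P(y)=\sum_{j<k}b_jy^j$. By Theorem 5.2, $\Pi_m-P$ is $O(2^{-km})$ at the $k$ interpolation nodes. After rescaling by $2^m$, these nodes are $1,2,\dots,2^{k-1}$ for every $m$. Lagrange's formula therefore gives $\Pi_m-P=O(2^{-km})$ on $[0,2^{-m}]$. Hence $\tilde\beta_n/\beta_n=1+O(2^{-km})$ uniformly in $n>m$. Apply Lemma 6.2 with $\varepsilon_m=C2^{-km}$. ∎

## 7 Examples

We use the scalar Black–Scholes model, for which $\mathcal O=(0,\infty)$.

**Power payoffs.** Let $f(x)=(x-K)^a\mathbf 1\{x>K\}$ with $K>0$ and $0\le a\le1$. Take $f_1=\chi f$, where $\chi\in C_c^\infty(0,\infty)$ equals one near $K$. Then $|\hat f_1(\theta)|\asymp|\theta|^{-1-a}$ at infinity, which determines the moduli in Theorems 4.1 and 5.1.

| Exponent | Behaviour of $\beta_n$ | Consequence |
|---|---|---|
| $a=0$ | $\beta_n\asymp2^{-n}$ | variance and cost cannot both be finite |
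| $0<a<1/2$ | $\beta_n\asymp2^{-(2a+1)n}$ | variance and cost can both be finite |
| $a=1/2$ | $\beta_n\asymp n4^{-n}$ | (1.1) fails for all $p$ and $\rho$ |
| $1/2<a<1$ | $C_\beta-4^n\beta_n\asymp2^{-(2a-1)n}$ | the best truncation exponent is $4a-3/2$ |
| $a=1$ | expansion to all orders | exponent $5/2$, or $2k+1/2$ after extrapolation |

For $a>1/2$, Theorem 4.2(3) shows that the kurtosis is bounded exactly when $a>3/4$.

**A $C^1$ payoff with no exponent.** Let $f(x)=\chi(x)\sum_{j\ge1}j^{-2}2^{-j}\sin(2^jx)$, where $\chi\in C_c^\infty(0,\infty)$ is nonnegative and nonzero. Then $|\widehat{f'}(2^j)|\asymp j^{-2}$ for large $j$. Since the support is compact,
$$\omega_2(f',\pi2^{-j})\ge c_0\,\omega_1(f',\pi2^{-j})\ge c_0j^{-2}.$$
So $4^n\beta_n$ converges, but (1.1) fails for every $\rho>0$.

**The value $\rho=1$ cannot be improved in general.** Take $f(x)=x$, $x_0=1$, zero drift and volatility $\sigma$, and put $v=\sigma^2h$. Orthogonality of the Hermite polynomials gives
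$$\beta_n=(1+v+v^2/2)^{2M}-(1+2v+2v^2)^M=\tfrac12\sigma^6e^{\sigma^2}h^2\bigl(1-\tfrac74\sigma^2h+O(h^2)\bigr).$$

## 8 Conclusion and Discussions

For the Milstein scheme, the exponents in (1.1) measure the $L^2$ smoothness $s$ of the payoff. For $s<1$, smoothness determines the leading order of $\beta_n$, and $B^{1/2}_{2,1}$ is the exact class on which the work-variance product can be finite. The leading order saturates at $s=1$. Between $s=1$ and $s=3/2$, further smoothness appears in the non-leading exponent $\rho=2(s-1)$, and equivalently in the truncation exponent $4s-7/2$. The call option lies exactly at the endpoint $s=3/2$.

The results concern plain increments and terminal payoffs. Smoothed or split increments, surveyed by Giles (2023), behave differently. Assumption 2.1 excludes square-root coefficients, so the CIR and Heston examples of He and Zheng (2026) are not covered, and neither are antithetic schemes for non-commutative noise. Theorem 6.2 uses exact moments; we have not analysed how extrapolation affects the parameter estimation error.

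## Appendix A: Proof of Lemma 3.1

Consider an adapted recursion $S_{k+1}=S_k+\epsilon m_k+\epsilon^2d_k$ with at most $1/h$ steps, where the $m_k$ are martingale differences. Let $\mathcal L$ be the nonnegative Ornstein–Uhlenbeck operator. By Meyer's inequalities (Nualart, 2006, Section 1.5), $\|H\|_{j,r}$ is equivalent to $\|(1+\mathcal L)^{j/2}H\|_{L^r}$, with constants independent of the dimension.

This operator commutes with conditioning on an initial block of Gaussian variables, so it preserves martingale differences. The inequalities of Burkholder and Minkowski therefore give, for $r\ge2$,
$$\|S_k-S_0\|_{j,r}^2\le Ch\sum_{i<k}\bigl(\|m_i\|_{j,r}^2+\|d_i\|_{j,r}^2\bigr). \tag{A.1}$$
For $j=0$, the same bound holds for $\max_{i\le k}|S_i-S_0|$.

For $S=X^{\rm c}$, the terms $m_k$ and $d_k$ are finite sums of products $\varphi(S_k)P(\Xi_k)$. Here $P$ is a polynomial, and $\varphi$ has bounded derivatives of every positive order. If $H$ depends only on earlier variables, independence and the Leibniz rule give $\|HP(\Xi_k)\|_{j,r}\le C\|H\|_{j,r}$.

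We use induction on $j$, for all $r$ simultaneously. For $j=0$, $\varphi$ has linear growth. For $j\ge1$, the derivative $\nabla^jS_k$ enters $\nabla^j\varphi(S_k)$ only through $D\varphi(S_k)\nabla^jS_k$. All other terms are bounded by the induction hypothesis and Hölder's inequality. In both cases,
$$\|m_k\|_{j,r}+\|d_k\|_{j,r}\le C(1+\|S_k\|_{j,r}). \tag{A.2}$$
Now (A.1) and the discrete Gronwall lemma bound $\|X_k^{\rm c}\|_{j,r}$. The same argument with the fine step bounds $\|X_k^{\rm f}\|_{j,r}$.

For $S=U$, formula (3.2) gives
$$m_k=\bar A_kU_k+e(X_k^{\rm f},\Xi_k),\qquad d_k=\bar B_kU_k+R_1(\epsilon,X_k^{\rm f},\Xi_k).$$
Here $R_1=(R-e)/\epsilon$ is tame, and $\bar A_k,\bar B_k$ are the averages of $D\sigma_{s_k}$ and $D(\gamma_{s_k}+2b)$ over the segment $[X_k^{\rm c},X_k^{\rm f}]$. The term $m_k$ is odd in $\Xi_k$, so it is a martingale difference.

The terms $e$ and $R_1$ are bounded in every Sobolev norm by the preceding step. The matrices $\bar A_k,\bar B_k$ are polynomials in $\Xi_k$. Their coefficients depend only on earlier variables, are bounded, and are bounded in every Sobolev norm. The same induction therefore gives (A.2), and Gronwall's lemma bounds $\|U_k\|_{j,r}$. ∎

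## Appendix B: Proof of Lemma 3.2

It suffices to treat $h$ below a threshold depending on the exponent, since the remaining cases are covered by enlarging $C_k$.

**Reduction to two Gram matrices.** Use the orthogonal coordinates $\zeta_i^\pm=(\xi_i\pm\xi_i')/\sqrt2$. The coarse scheme does not depend on $\zeta^-$. Let $\Gamma_1$ be the Gram matrix of $\nabla_{\zeta^+}X_M^{\rm c}$, and let $\Gamma_2$ be that of $\nabla_{\zeta^-}U_M$. Then $\Gamma-\operatorname{diag}(0,\Gamma_2)$ is positive semidefinite with upper left block $\Gamma_1$. Taking the Schur complement gives
$$\det\Gamma\ge\det\Gamma_1\,\det\Gamma_2. \tag{B.1}$$

By the chain rule and (3.1), both matrices have the form
$$\Gamma_*=h\sum_{i<M}J_{i+1,M}\,N_iN_i^\top J_{i+1,M}^\top,\qquad N_i=N(\epsilon,S_i,\Xi_i),$$
where $J_{i,j}=\partial S_j/\partial S_i$ and $N$ is smooth, including at $\epsilon=0$. The two cases are:

- for $\Gamma_1$, $S=X^{\rm c}$ and $N=\epsilon^{-1}\partial_{\zeta^+}\Phi^{\rm c}_\epsilon$, so that $N(0,x_0,\Xi)=\sqrt2\,\sigma(x_0)$;
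- for $\Gamma_2$, $S=X^{\rm f}$ and $N=\partial_{\zeta^-}R$, so that $N(0,x_0,\Xi)=\partial_{\zeta^-}e(x_0,\Xi)$.

In both cases, Assumption 2.1(2) says that the columns of $N(0,x_0,\Xi)$ span $\mathbb R^d$ as $\Xi$ varies.

**A lower bound from an initial time interval.** By continuity, there are $\varrho\in(0,1/2)$ and finitely many disjoint balls $O_j\subset\mathbb R^{2d'}$ such that
$$\sum_jT_j^{-1}(NN^\top)(\epsilon,x_j,\Xi^{(j)})\,T_j^{-\top}\ge\varrho\,\mathrm{Id} \tag{B.2}$$
whenever $\Xi^{(j)}\in O_j$ and $\epsilon$, $|x_j-x_0|$, $|T_j-\mathrm{Id}|$ are all at most $\varrho$.

Let $t\in[\sqrt h,1]$ and $M_t=\lfloor tM\rfloor$. Then $M_t\ge t/(4h)\ge1/(4t)$. The Jacobians $J_{0,i}$ satisfy a linear recursion of the type in Appendix A. The maximal form of (A.1) and Markov's inequality show that, outside an event of probability at most $C_kt^k$,
$$|S_i-x_0|\le\varrho,\qquad|J_{0,i}-\mathrm{Id}|\le\varrho\qquad\text{for all }i\le M_t .$$
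By Hoeffding's inequality, each $O_j$ contains at least $c_0M_t$ of the variables $\Xi_0,\dots,\Xi_{M_t-1}$, outside an event of probability at most $Ce^{-c_0M_t}\le C_kt^k$.

Off these two events, $J_{i+1,M}=J_{0,M}J_{0,i+1}^{-1}$ for $i<M_t$. We can also form at least $c_0M_t$ disjoint groups of indices to which (B.2) applies. Thus
$$\Gamma_*\ge c_0t\,J_{0,M}J_{0,M}^\top,\qquad\det\Gamma_*\ge c_0t^d(\det J_{0,M})^2. \tag{B.3}$$

**The Jacobian determinant.** The matrix $J_{0,M}$ is a product of at most $1/h$ factors $\mathrm{Id}+E_i$, where
$$E_i=\sqrt{h'}\,D\sigma_{g_i}(x_i)+h'Da_{g_i}(x_i),\qquad h'\in\{h,2h\}.$$
The $g_i$ are independent standard normal vectors, and $x_i$ depends only on earlier ones. The event $\mathcal E=\{\max_i|g_i|\le h^{-1/4}\}$ fails with probability $O(h^k)$. On $\mathcal E$ we have $|E_i|\le1/2$, and
$$\log\det(\mathrm{Id}+E_i)\ge\operatorname{tr}E_i-C|E_i|^2\ge\sqrt{h'}\operatorname{tr}D\sigma_{g_i}(x_i)-Ch(1+|g_i|^2).$$

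The last trace is linear in $g_i$ with bounded predictable coefficients. So the exponential of $-2k$ times the right-hand side has conditional expectation at most $1+C_kh$. Conditioning successively gives
$$E[(\det J_{0,M})^{-2k};\mathcal E]\le(1+C_kh)^{1/h}\le e^{C_k}.$$
Hence $P((\det J_{0,M})^2<t)\le C_kt^k$.

**Conclusion.** Together with (B.1) and (B.3), this yields a constant $c_0\le1$ such that, for every $k$,
$$P(\det\Gamma<c_0t^{2d+2})\le C_kt^k,\qquad t\in[\sqrt h,1].$$
For $h/2\le y\le c_0/2$, take $t=(2y/c_0)^{1/(2d+2)}$, which lies in $[\sqrt h,1]$. For larger $y$ the claim is trivial. ∎

## References

- Avikainen, R. (2009). On irregular functionals of SDEs and the Euler scheme. *Finance Stoch.* 13, 381–401.
- Bally, V. and Caramellino, L. (2017). Convergence and regularity of probability laws by using an interpolation method. *Ann. Probab.* 45.
- Bally, V. and Talay, D. (1996). The law of the Euler scheme for stochastic differential equations I. *Probab. Theory Related Fields* 104.
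- Ben Alaya, M. and Kebaier, A. (2015). Central limit theorem for the multilevel Monte Carlo Euler method. *Ann. Appl. Probab.* 25.
- Geiss, S. and Hujo, M. (2007). Interpolation and approximation in $L_2(\gamma)$. *J. Approx. Theory* 144.
- Giles, M. B. (2008). Multilevel Monte Carlo path simulation. *Oper. Res.* 56, 607–617.
- Giles, M. B. (2023). MLMC techniques for discontinuous functions. arXiv:2301.02882.
- Giles, M. B., Debrabant, K. and Rößler, A. (2019). Analysis of multilevel Monte Carlo path simulation using the Milstein discretisation. *Discrete Contin. Dyn. Syst. B* 24, 3881–3903.
- He, J. and Zheng, C. (2026). Error analysis and optimal sample allocation for randomized unbiased estimation: the single term estimator. arXiv:2610.36699.
- McLeish, D. (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.
- Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer.
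- Podolskij, M., Veliyev, B. and Yoshida, N. (2018). Edgeworth expansion for Euler approximation of continuous diffusion processes. arXiv:1811.07832.
- Rhee, C.-H. and Glynn, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63, 1026–1043.
- Taguchi, D., Tanaka, A. and Yuasa, T. (2020). $L^q$-error estimates for approximation of irregular functionals of random vectors. arXiv:2005.03219.
- Talay, D. and Tubaro, L. (1990). Expansion of the global error for numerical schemes solving stochastic differential equations. *Stoch. Anal. Appl.* 8.
- Vihola, M. (2018). Unbiased estimators and multilevel Monte Carlo. *Oper. Res.* 66.
- Yan, L. (2005). Asymptotic error for the Milstein scheme for SDEs driven by continuous semimartingales. *Ann. Appl. Probab.* 15.
- Zheng, C., Pan, J. and Wang, Q. (2023). Optimal distributions for randomized unbiased estimators with an infinite horizon and an adaptive algorithm. arXiv:2304.07797.
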